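# Accurate Rewards from Inaccurate World Models: A Logarithmic Sample Threshold for Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline inverse reinforcement learning (IRL) estimates an expert's reward from demonstrations, using a world model fitted to a fixed set of transitions. With $N$ transitions per state-action pair, the model's predictions have errors of order $N^{-1/2}$, and one expects the reward to inherit them. We show that it need not. In every finite discounted Markov decision process with an identifiable linear reward, $N=O(\log n)$ suffices to recover the reward from $n$ demonstrations at rate $n^{-1/2}$, the rate for known dynamics. No constant depends on the number of states or actions. The estimator plans in a world model in which a small share of the samples carry complex weights, chosen to make the bias exponentially small in $N$. We also prove two lower bounds. Likelihood maximization in a conservative model has worst-case error at least of order $1/N$, whatever uncertainty penalty is used. If $N=o(\log n)$, no estimator attains any polynomial rate in $n$.

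## 1 Introduction

Inverse reinforcement learning explains an expert's actions by a reward function [2, 3]. The reason to learn a reward is that it remains meaningful when the environment changes. However, an action reflects both what the expert wants and where the action leads. In the offline setting the second ingredient must be estimated from logged transitions, and errors in this estimate can be mistaken for preferences.

Zeng, Li, Garcia and Hong [1] put this difficulty at the center of offline IRL. They fit a world model, attach an uncertainty penalty to it as in [4], and maximize the likelihood of the demonstrations in the resulting conservative Markov decision process (MDP). Their guarantee asks for order $|\mathcal S|/\varepsilon^2$ transitions at every expert-visited state-action pair. It bounds a likelihood gap inside the estimated MDP and does not bound the distance to the true reward.

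With known dynamics, $n$ demonstrations determine an identifiable linear reward at rate $n^{-1/2}$ [5]. With estimated dynamics, debiased estimators [6, 7] keep this rate provided that second-order errors are $o(n^{-1/2})$. For first-stage errors of order $N^{-1/2}$, this means $N\gg\sqrt n$. We ask how many transitions per pair reward recovery actually requires.

**Our Contributions.** We show that the answer is $\Theta(\log n)$. Equivalently, reward accuracy $\varepsilon$ needs only $O(\log(1/\varepsilon))$ transitions per pair, even when each pair has far more possible successors than samples.

- We construct a world model whose entries are complex numbers. Soft value iteration converges in it, and its values have bias exponentially small in $N$. Their variance depends only on how the data cover the expert (Theorem 1).
- We give a gradient method that recovers the reward at rate $n^{-1/2}$ from $N=O(\log n)$ transitions per pair. It assumes no mixing, smoothness or sparsity of the dynamics (Theorem 2).
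- We show that no choice of penalty brings the two-stage method of [1] below error of order $1/N$ (Theorem 3). We also show that every estimator needs $N=\Omega(\log n)$. For a fixed discount factor and large $n$, the upper and lower bounds match in both $n$ and the reward scale (Theorem 4).

Related work, including the origins of the techniques, is discussed in Appendix A.

## 2 Preliminaries and problem formulation

**Markov decision process.** The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a known initial distribution $\eta$, a known discount factor $\gamma\in(0,1)$, and an unknown transition matrix $P$. We discard unreachable states and write $x=(s,a)\in\Omega:=\mathcal S\times\mathcal A$. The reward is
$$r_\theta(x)=r_0(x)+\phi(x)^\top\theta ,$$
where $r_0$ and $\phi$ are known and $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. Put $H=1/(1-\gamma)$.

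For a transition matrix $P'$, the soft value function, Q-function and optimal policy satisfy
$$Q=r_\theta+\gamma P'V,\qquad V(s)=\log\Big(\frac1{|\mathcal A|}\sum_a e^{Q(s,a)}\Big),\qquad \pi(a|s)=\frac{e^{Q(s,a)-V(s)}}{|\mathcal A|}.\tag{1}$$
The factor $1/|\mathcal A|$ shifts the usual entropy-regularized value by a constant and leaves the policy unchanged. Define $F(\theta,P')=\sum_s\eta(s)V(s)$.

**Assumption 1.** For some $R\ge1$, we have $\|\phi(x)\|_2\le1$, $|r_\theta(x)|\le R$ for $\theta\in\Theta$, and $\operatorname{diam}\Theta\le2R$. The expert policy $\pi^{\rm E}$ is given by (1) with $P'=P$ and some $\theta^*\in\Theta$.

This assumption is in force throughout. The expert takes every action with positive probability, so $\Omega$ is the expert-visited set of [1]. We write $B=RH$. The letters $c,C$ denote positive absolute constants.

**Data.** We observe $n$ independent expert trajectories, taken to be infinite as in [1]. We also observe an independent transition dataset. For each $x\in\Omega$ it contains $N(x)\ge N$ successors drawn from $P(\cdot|x)$, and all these draws are independent.

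**Problem formulation.** Let $\phi^{\rm E}=\mathbb E^{\rm E}\sum_t\gamma^t\phi(x_t)$. Under the true dynamics, the expected discounted log-likelihood of the demonstrations equals
$$\theta^\top\phi^{\rm E}-F(\theta,P)\tag{2}$$
up to a constant [1, Lemma 1]. This function is concave, because $F(\cdot,P)$ is a maximum of affine functions, and $\theta^*$ maximizes it. The surrogate objective of [1] replaces $P$ by an estimate and adds a penalty $U$ to the reward. Our goal is to estimate $\theta^*$.

## 3 The world model and statistical guarantee

The obstacle is that $F$ is nonlinear in $P$. Even an unbiased transition estimate gives a biased value, and this bias does not average out over states. We remove it by cancelling the low-order moments of the model error.

Fix integers $K\ge2$ and $J\ge4K$ with $J+K\le N$. At each pair $x$, form $J+K$ disjoint batches of $b(x)=\lfloor N(x)/(J+K)\rfloor$ samples, without looking at the successors. Let $X_j(\cdot|x)$ be the empirical distribution of batch $j$. Then $X_1,\dots,X_{J+K}$ are i.i.d. stochastic matrices with mean $P$.

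Define $u_1,\dots,u_K\in\mathbb C$ by
$$\prod_{l=1}^K(1+u_lz)=\text{the Taylor polynomial of order $K$ at $0$ of }\ e^z(1+z/J)^{-J}.$$
Let $w=(1/J,\dots,1/J,u_1,\dots,u_K)\in\mathbb C^{J+K}$. The *empirical model* and the *complex model* are
$$\widetilde P=\frac1J\sum_{j=1}^JX_j,\qquad \widehat P=\sum_{j=1}^{J+K}w_jX_j=\widetilde P+\sum_{l=1}^Ku_lX_{J+l}.\tag{3}$$
Neither depends on the reward. For $K=2$ we get $\widehat P=\widetilde P\pm i(X_{J+1}-X_{J+2})/\sqrt{2J}$, and the square of the imaginary term cancels the variance of $\widetilde P$ in expectation.

**Lemma 1.** *The weights satisfy $\sum_jw_j=1$ and $\sum_jw_j^k=0$ for $2\le k\le K$. Moreover, $\|u\|_1\le4\sqrt{K/J}$ and $\|w\|_2^2\le17/J$.*

The proof is in Appendix C. Next we show that one can plan in $\widehat P$. Set
$$\xi=\frac1{32H},\qquad \tau=\frac{\xi}{6H},\qquad \rho=\frac{\xi}{6HB},\qquad \gamma_+=1-\frac1{2H}.$$
For transition matrices, $\|\cdot\|$ denotes the largest $\ell_1$ norm of a row. Call a complex pair $(\theta,P')$ *admissible*, with *base* $(\theta^\circ,P^\circ)$, if $\theta^\circ\in\Theta$, $P^\circ$ is stochastic, $\|\theta-\theta^\circ\|_2<\tau$ and $\|P'-P^\circ\|<\rho$. For a policy $\pi$, let $\Pi$ be the $\mathcal S\times\Omega$ matrix with entries $\Pi(s,(s,a))=\pi(a|s)$ and zeros elsewhere. Distributions are row vectors.

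**Lemma 2.** *For every admissible pair, iterating (1) from $V=0$ with the principal logarithm converges geometrically with ratio $\gamma_+$. The limit is holomorphic in $(\theta,P')$ and satisfies*
$$\|V\|_\infty\le3B,\qquad |\pi(a|s)|\le e^{2\xi}\pi^\circ(a|s),$$
*where $\pi^\circ$ is the optimal policy of any base. The differential of $F$ is*
$$\mathrm dF=\sum_xo(x)\big[\phi(x)^\top\mathrm d\theta+\gamma(\mathrm dP'\,V)(x)\big],\qquad o=\eta\Pi\sum_{t\ge0}(\gamma P'\Pi)^t.\tag{4}$$

The proof is in Appendix D. To measure coverage, we use the expert's visitation measure at twice the horizon:
$$\mu(x)=(1-\gamma_+)\sum_{t\ge0}\gamma_+^t\,\mathbb P^{\rm E}(x_t=x),\qquad \chi=\sum_x\frac{\mu(x)^2}{N(x)}.$$
For a complex random variable, $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$.

**Theorem 1 (Statistical Guarantee).** *Suppose $J\ge2\cdot10^6K/\rho^2$, a quantity of order $R^2H^6K$.*

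*(a) For every $\theta\in\mathbb C^d$ at distance less than $\tau$ from $\Theta$, the pair $(\theta,\widehat P)$ is admissible for every realization of the data, and*
$$|\mathbb EF(\theta,\widehat P)-F(\theta,P)|\le B\,4^{-K},\qquad |\mathbb EF(\theta,\widetilde P)-F(\theta,P)|\le\frac{CB}{\rho^2J}.$$

*(b) If $\|\theta-\theta^*\|_2<\tau$, then both $F(\theta,\widehat P)$ and $F(\theta,\widetilde P)$ have variance at most $CB^2(H^2\chi+4^{-K})$.*

The proof is in Appendix E. Taking $K$ as large as permitted gives bias at most $B\exp(-cN/(R^2H^6))$.

The theorem does not require $\widehat P$ to be close to $P$. When the rows of $P$ have large supports, $\|\widehat P-P\|$ stays near $2$. The proof instead studies the expected value as a function of the *weights*. This function has zero derivative in $w_j$ wherever $w_j=0$, so its Taylor coefficients are governed by $\|w\|_2$, which is small (Lemma 4). Part (a) uses only that the $X_j$ are i.i.d. stochastic matrices with mean $P$. It therefore applies to any unbiased ensemble of independently trained world models.

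## 4 Algorithm design

Let $\widehat\phi$ be the average of $\sum_t\gamma^t\phi(x_t)$ over the demonstrations. We would like to maximize $\theta^\top\widehat\phi-\operatorname{Re}F(\theta,\widehat P)$. Two additional steps are needed.

**Pooling Step.** Pairs that the expert visits often need more than $N$ samples. The demonstrations supply them. Adding one random transition from each trajectory to the dataset ensures $\mathbb E\chi\le1/n$.

**Initialization Step.** The objective built from $\widehat P$ need not be concave. We first optimize the concave objective built from $\widetilde P$, which leads to a region where both are strongly concave.

Put $L=81B/\tau^3$. By Lemma 2 and Cauchy's estimates, $L$ bounds the operator norms of the second and third derivatives of $F(\cdot,P')$ on $\Theta$, for every $P'$ at distance less than $\rho$ from a stochastic matrix.

**Algorithm 1: Offline IRL with a complex world model**

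1. For each demonstration, draw an independent time $t\ge0$ with probability $(1-\gamma_+)\gamma_+^t$, and add $(x_t,s_{t+1})$ to the transition dataset.
2. Set $K=\lceil\log_2n\rceil$ and $J=N-K$. Build $\widetilde P$ and $\widehat P$ by (3). Choose any $\theta_0\in\Theta$.
3. For $k=0,\dots,2T-1$, let $P'=\widetilde P$ if $k<T$ and $P'=\widehat P$ otherwise. Compute $o$ from (1) and (4) at $(\theta_k,P')$, and set
$$\theta_{k+1}=\operatorname{Proj}_\Theta\Big(\theta_k+\frac1L\Big[\widehat\phi-\operatorname{Re}\sum_xo(x)\phi(x)\Big]\Big).$$
4. Return $\widehat\theta=\theta_{2T}$.

Each iteration solves one planning problem and one linear system.

## 5 Convergence analysis

Recovering $\theta^*$ requires that behavior determine it. We use the usual curvature condition, as in [5]. It concerns only the true dynamics and the true parameter.

**Assumption 2 (Identifiable Reward).** $\nabla_\theta^2F(\theta^*,P)\succeq\lambda I$ for some $\lambda>0$.

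**Theorem 2 (Reward Recovery).** *There is a quantity $\Lambda$, polynomial in $d,R,H$ and depending on nothing else, with the following property. Suppose Assumptions 1–2 hold, $n\ge4$, $\delta\in(0,1)$, and*
$$N\ge CR^2H^6\log n+\frac{\Lambda}{\lambda^2},\qquad n\delta\ge\frac{\Lambda}{\lambda^4},\qquad T\ge\frac{\Lambda\log n}{\lambda^3}.$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns $\widehat\theta$ with*
$$\|\widehat\theta-\theta^*\|_2\le\frac{\Lambda}{\lambda\sqrt{n\delta}}.$$

The proof is in Appendix F. With the other parameters fixed, accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ demonstrations and $O(|\Omega|\log(1/\varepsilon))$ transitions.

The recovered reward transfers to every environment on the same states and actions. Let $P'$ be any stochastic matrix. The optimal policy for $(\widehat\theta,P')$, evaluated in $P'$ under the true reward, loses entropy-regularized return
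$$F(\theta^*,P')-F(\widehat\theta,P')-\nabla_\theta F(\widehat\theta,P')^\top(\theta^*-\widehat\theta)\le\frac L2\|\widehat\theta-\theta^*\|_2^2=O(1/n).$$
The gap in the true likelihood (2) obeys the same bound.

## 6 Lower bounds

We address two questions. Could a better penalty replace the complex weights? Could any method use fewer than $\log n$ samples per pair? In this section $\gamma\ge1/2$, $R\ge3$, $d=1$, $\Theta=[-2,2]$, and $N(x)=N\ge1$ for all $x$. All instances satisfy Assumptions 1–2 with $\lambda=1/10$.

A *conservative method* has the two stages of [1]. The first sees the transition dataset, but not $r_0$, $\phi$ or the demonstrations. It outputs an arbitrary real penalty $U$ and a stochastic matrix whose rows are supported on the observed successors. The second stage maximizes the likelihood, or its surrogate, in this MDP. We grant it exact expectations over expert trajectories.

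**Theorem 3 (Conservative Methods).** *For every conservative method and all $M,N\ge1$, there is an instance with $|\Omega|=8M$ and $\chi\le1/(MN)$ on which*
$$\mathbb E|\widehat\theta-\theta^*|\ge c\min\{1,\;R^2H^2/N\}.$$

The proof is in Appendix G. Such methods need $\Omega(1/\varepsilon)$ samples per pair, exponentially more than Algorithm 1. The difference is not due to pooling, since these instances already have $\chi\le1/n$ when $M\ge n$.

**Theorem 4 (All Estimators).** *For every $\alpha\in(0,1)$ there are $c_\alpha,n_\alpha>0$ with the following property. Let $n\ge n_\alpha$ and $N\le c_\alpha R^2H^2\log n$. For every estimator that uses both datasets, there is an instance with $|\Omega|=1000n^2$ on which*
$$\mathbb P\big(|\widehat\theta-\theta^*|\ge n^{-\alpha}/16\big)\ge1/4.$$

The proof is in Appendix H. For fixed $\gamma$ and large $n$, Theorems 2 and 4 place the threshold for the rate $n^{-1/2}$ at $N\asymp R^2\log n$.

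## 7 Conclusion

Sampling errors in a world model need not carry over to the estimated reward. Logarithmically many transitions per state-action pair are necessary and sufficient for the rate attained with known dynamics. Reaching this threshold requires going beyond conservative MDPs, and complex sample weights do so while preserving soft value iteration. The exact dependence of the threshold on the horizon, which lies between $H^2$ and $H^6$, remains open.

# Appendix

## Limitations

We treat finite MDPs and a correctly specified linear reward. As in [1], every expert-visited pair must have $N$ samples. The constants are large and have not been optimized, and we do not know whether the additive term $\Lambda/\lambda^2$ in Theorem 2 is needed. The guarantee concerns the reward: computing a good policy from it still requires knowledge of the environment in which the policy will act.

## A Related work

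**Offline IRL.** The objective (2) and the sampling model come from [1]. Estimating the dynamics first and the reward second goes back to [3]. The works [8, 9] estimate sets of feasible rewards for an optimal expert, which is a different target. The estimators of [6, 7] cover more general models than ours and remove the first-order effect of estimation errors. We remove all orders up to $K\asymp\log n$.

**Higher-order bias reduction.** The closest general results are [10, 11], which debias smooth functionals on Banach spaces by Taylor expansion. In particular, [11] uses logarithmic order for infinitely differentiable functionals. Their bounds require an initial estimate that is accurate in the norm of the space. In the norm used here, that takes $N\gtrsim|\mathcal S|$ in the worst case. Multilevel methods for soft planning [12] also reduce bias, but they query a simulator and have no fixed budget per pair.

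**Techniques.** Cancelling Gaussian noise by adding imaginary noise is due to Stefanski [13], and [14] builds the imaginary part from replicated measurements. Our case $K=2$ is of this kind. Complex numbers with prescribed power sums are a known tool in approximation theory [15]. Theorem 4 uses the moment-matching method of [16, 17], modified so that the expert's actions are matched as well. To our knowledge, the estimator (3), the dimension-free bound in Lemma 4, and their use in MDPs are new.

## B Auxiliary lemmas

**Lemma 3 (known results).**

*(i) (Efron–Stein [18].) Let $Y$ be a square-integrable function of independent variables with values in $\mathbb C^m$. Let $Y^{(i)}$ be obtained by resampling variable $i$. Then $\mathbb E\|Y-\mathbb EY\|_2^2\le\frac12\sum_i\mathbb E\|Y-Y^{(i)}\|_2^2$.*

*(ii) ([19].) For a convex $L$-smooth function on a compact convex set of diameter $D$, the optimality gap after $T$ projected gradient steps of size $1/L$ is at most $LD^2/(2T)$.*

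*(iii) (Two-constants theorem and Bernstein's lemma [20].) Let $D\supset[-1,1]$ be a bounded simply connected domain, and let $z_0\in D$. There is $\beta\in(0,1)$ such that every bounded holomorphic $f$ on $D$ satisfies*
$$|f(z_0)|\le\big(\max\nolimits_{[-1,1]}|f|\big)^\beta\big(\sup\nolimits_D|f|\big)^{1-\beta}.$$
*Every polynomial $p$ of degree at most $k$ satisfies $|p(z)|\le(2|z|+1)^k\max_{[-1,1]}|p|$.*

**Lemma 4.** *Let $w\in\mathbb C^m\setminus\{0\}$ and $\rho_0>0$. For $t\in[0,1]$ put*
$$E_t=\{(s_1w_1,\dots,s_mw_m)+z:\ s\in[0,t]^m,\ \|z\|_1\le\rho_0\}.$$
*Let $\Psi$ be holomorphic near $E_1$, and suppose that $\partial_j\Psi(z)=0$ whenever $z_j=0$. Set $g(t)=\Psi(tw)$. If $k\ge1$ and $2\sqrt k\|w\|_2\le\rho_0$, then*
$$\frac{|g^{(k)}(t)|}{k!}\le\Big(\frac{15\sqrt k\,\|w\|_2}{\rho_0}\Big)^k\sup_{E_t}|\Psi|.$$

*Proof.* Write $M_t=\sup_{E_t}|\Psi|$ and $a=2k/\rho_0$. In multi-index notation,
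$$\frac{g^{(k)}(t)}{k!}=\sum_{|\alpha|=k}\partial^\alpha\Psi(tw)\frac{w^\alpha}{\alpha!}.$$
Fix $\alpha$, let $I=\{j:\alpha_j=1\}$, and let $\beta=\alpha+\mathbf 1_I$. For $j\in I$, the function $\partial^\alpha\Psi$ and its derivatives in the other variables vanish on $\{z_j=0\}$. Integrating from $0$ in each variable of $I$ gives
$$|\partial^\alpha\Psi(tw)|\le\prod_{j\in I}|w_j|\cdot\sup_{s\in[0,t]^m}|\partial^\beta\Psi(s_1w_1,\dots,s_mw_m)|.$$
Apply Cauchy's estimate with radii $\rho_0\beta_j/|\beta|$. Since $\beta_j!\le\beta_j^{\beta_j}$ and $|\beta|=k+|I|\le2k$, the supremum is at most $M_ta^{k+|I|}$. Therefore
$$\frac{|g^{(k)}(t)|}{k!}\le M_ta^k\sum_{|\alpha|=k}\ \prod_{j:\,\alpha_j=1}a|w_j|^2\prod_{j:\,\alpha_j\ne1}\frac{|w_j|^{\alpha_j}}{\alpha_j!}.$$
The sum is the coefficient of $y^k$ in $\prod_j\big(e^{y|w_j|}-y|w_j|+ya|w_j|^2\big)$, a series with nonnegative coefficients. Because $e^v-v\le e^{v^2}$, the product is at most $\exp((y^2+ya)\|w\|_2^2)$ for $y>0$. Take $y=\sqrt k/\|w\|_2$, which is at least $a$. The coefficient is then at most $e^{2k}y^{-k}$, and the claim follows from $2e^2<15$. ∎

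**Lemma 5.** *Let $v(y)=\log((1+e^y)/2)$. There is an absolute constant $C_1\ge2$ such that, for each $k\ge1$, some signed measure $h$ on $[-1,1]$ of total variation norm one annihilates all polynomials of degree at most $k$ and satisfies $\int(1+e^y)v(y)\,\mathrm dh\ge C_1^{-k}$.*

*Proof.* Let $f(y)=(1+e^y)v(y)$. Let $p$ be its best uniform approximation of degree at most $k$ on $[-1,1]$, with error $\epsilon_k$. By the Hahn–Banach and Riesz theorems, it suffices to show $\epsilon_k\ge C_1^{-k}$.

Obtain $D_+$ from the disc $|z|<8$ by removing the horizontal rays going right from $i\pi$ and $-i\pi$. Obtain $D_-$ by removing those going left. The only zeros of $1+e^z$ in the closed disc are the simple zeros $\pm i\pi$, so $f$ extends to bounded holomorphic functions $f_\pm$ on $D_\pm$. Paths from $0$ to $z_0=2\pi i$ in the two domains pass on opposite sides of $i\pi$. Hence $|f_+(z_0)-f_-(z_0)|=4\pi$.

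Since $\max_{[-1,1]}|p|\le2\max_{[-1,1]}|f|$, Lemma 3(iii) gives $|f_\pm-p|\le C\,17^k$ on $D_\pm$. The two domains are mirror images and have the same exponent $\beta$ at $z_0$. Thus
$$4\pi\le2\,\epsilon_k^{\beta}\,(C\,17^k)^{1-\beta},$$
which gives the required bound. ∎

## C Proof of Lemma 1

Let $f(z)=e^z(1+z/J)^{-J}$. By construction, $\prod_j(1+w_jz)=e^z+O(z^{K+1})$. Taking logarithms near zero gives
$$\sum_{k\ge1}\frac{(-1)^{k-1}}k\Big(\sum_jw_j^k\Big)z^k=z+O(z^{K+1}),$$
which proves the identities.

For $|z|\le J/2$ we have $|\log f(z)|\le|z|^2/J$. Put $a=\sqrt{JK}\le J/2$. By Cauchy's estimate, the $k$th Taylor coefficient of $f$ has modulus at most $e^Ka^{-k}$. On $|z|\le a/4$, the terms of degree greater than $K$ therefore sum to at most $(e/4)^K/3$ in modulus, whereas $|f(z)|\ge e^{-K/16}$. So the Taylor polynomial has no zero in this disc. It follows that $|u_l|\le4/\sqrt{JK}$ for all $l$, which gives both norm bounds. ∎

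## D Proof of Lemma 2

Our choice of constants gives
$$\frac1{\cos\xi}\le e^{2\xi}\le\frac32,\qquad \gamma e^{2\xi}(1+2\rho)\le\gamma_+,\qquad \tau+3B\rho+\gamma\xi\le\xi.\tag{5}$$
Consider $\ell(q)=\log(|\mathcal A|^{-1}\sum_ae^{q_a})$ on the convex set $\{\|\operatorname{Im}q\|_\infty\le\xi\}$. All the summands lie in the cone $|\arg z|\le\xi$. Hence $\ell$ is holomorphic there and $|\operatorname{Im}\ell|\le\xi$. Also
$$\|\nabla\ell\|_1=\frac{\sum_a|e^{q_a}|}{|\sum_ae^{q_a}|}\le\frac1{\cos\xi}.$$

Let $\mathcal V=\{V:\|V\|_\infty\le3B,\ \|\operatorname{Im}V\|_\infty\le\xi\}$, and let $\mathcal T$ be the iteration map of (1). For $V\in\mathcal V$, write
$$Q=r_{\theta^\circ}+\gamma P^\circ V+\phi^\top(\theta-\theta^\circ)+\gamma(P'-P^\circ)V.\tag{6}$$
By (5), $\|\operatorname{Im}Q\|_\infty\le\xi$. Thus $\mathcal T$ is defined on $\mathcal V$, satisfies $\|\operatorname{Im}\mathcal TV\|_\infty\le\xi$, and has Lipschitz constant at most $\gamma(1+\rho)/\cos\xi\le\gamma_+$. Moreover,
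$$\|\mathcal TV\|_\infty\le\|\mathcal T0\|_\infty+3B\gamma_+\le R+\tfrac32\tau+3B-\tfrac32R\le3B.$$
So $\mathcal T$ is a contraction of $\mathcal V$. Its iterates from zero are holomorphic in $(\theta,P')$ and converge uniformly, so the limit is holomorphic.

The value $V^\circ$ of the base is real and satisfies $\|V^\circ\|_\infty\le B$. We have $\|\mathcal TV^\circ-V^\circ\|_\infty\le\frac32(\tau+B\rho)=\xi/(2H)$, so $\|V-V^\circ\|_\infty\le\xi$. Then (5) and (6) give $\|Q-Q^\circ\|_\infty\le\xi$, which proves the bound on $\pi$.

Finally, differentiating (1) gives $\mathrm dV=\Pi(\phi^\top\mathrm d\theta+\gamma\,\mathrm dP'\,V+\gamma P'\,\mathrm dV)$. Solving by a Neumann series, which converges by (5), yields (4). ∎

## E Proof of Theorem 1

For $z\in\mathbb C^{J+K}$ define
$$P_z=P+\sum_jz_j(X_j-P).$$
Then $\widehat P=P_w$ and $\widetilde P=P_{\widetilde w}$, where $\widetilde w=(1/J,\dots,1/J,0,\dots,0)$. The matrix $P_z$ is stochastic for $z$ in the box $[0,1/J]^J\times\{0\}^K$, and $\|P_z-P_{z'}\|\le2\|z-z'\|_1$. Hence $(\theta,P_z)$ is admissible on the open set $\mathcal W$ of points at $\ell_1$ distance less than $\rho/2$ from the box.

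Put $\rho_0=\rho/4$ and $q=250/(\rho\sqrt J)$. Lemma 1 and the assumption on $J$ give
$$\|u\|_1<\rho/4,\qquad 15\|w\|_2/\rho_0\le q,\qquad q\sqrt{K+1}\le1/4 .$$
In particular $E_1\subset\mathcal W$. For any $\Psi$ on $\mathcal W$ that satisfies the hypothesis of Lemma 4,
$$\frac{|g^{(k)}(t)|}{k!}\le(q\sqrt k)^k\sup_{E_t}|\Psi|\qquad(1\le k\le K+1).\tag{7}$$
The same holds with $\widetilde w$ in place of $w$.

### E.1 The bias

Take $\Psi(z)=\mathbb EF(\theta,P_z)$. The expectation is a finite sum, so $\Psi$ is holomorphic, and $|\Psi|\le3B$. If $z_j=0$, then $P_z$ is independent of $X_j$, while $\partial_jF(\theta,P_z)$ is linear in $X_j-P$. Hence $\partial_j\Psi(z)=0$.

We claim that $g^{(k)}(0)=0$ for $1\le k\le K$. This derivative is the expectation of a homogeneous polynomial of degree $k$ in the entries of $Z=\widehat P-P$. Such polynomials are spanned by $k$th powers of linear forms. Let $\ell$ be a linear form, and let $c_k$ be the cumulants of the centered variable $\ell(X_1-P)$. By independence and Lemma 1,
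$$\log\mathbb Ee^{y\ell(Z)}=\sum_{k\ge2}\frac{c_k}{k!}\Big(\sum_jw_j^k\Big)y^k=O(y^{K+1})\qquad(y\to0).$$
So $\mathbb E\,\ell(Z)^k=0$ for $1\le k\le K$, which proves the claim.

Taylor's theorem and (7) now give $|g(1)-g(0)|\le3B\,4^{-(K+1)}$. For $\widetilde w$ we still have $g'(0)=0$, and (7) with $k=2$ gives $|g(1)-g(0)|\le6Bq^2$. This proves (a).

### E.2 The variance for small weights

Write $\|f\|_b^2=\sum_xf(x)^2/b(x)$. We show that if $\|\theta-\theta^*\|_2<\tau$ and $\|z\|_1\le\rho_0$, then
$$\operatorname{Var}F(\theta,P_z)\le576\,B^2H^2\rho_0^2\,\|\mu\|_b^2=:M_0.\tag{8}$$
We may assume $z\ne0$. Let $X'_j$ be built from an independent copy of the samples, and put
$$W=\frac1{2\|z\|_1}\sum_j|z_j|(X_j+X_j').$$
This is a stochastic matrix with independent rows and mean $P$. Row $x$ is a weighted average of independent point masses, with weights at most $1/b(x)$. In this subsection $\Pi$ is the matrix of $\pi^{\rm E}$. Define $o^+\ge0$ by
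$$o^+=e^{2\xi}\eta\Pi+\gamma e^{2\xi}o^+\big((1+\rho_0)P+2\rho_0W\big)\Pi.\tag{9}$$
By (5), this equation has a unique solution, given by a Neumann series.

**Reduction to $o^+$.** Replace one sample in batch $j$ at pair $x$ by its copy. Every matrix on the segment between the old and new $P_z$ is within $2\rho_0$ of $P$. Its entries are bounded in modulus by those of $(1+\rho_0)P+2\rho_0W$. Lemma 2 with base $(\theta^*,P)$ therefore gives $|o|\le o^+$ along the segment. By (4), $F$ changes by at most $6B|z_j|o^+(x)/b(x)$. Lemma 3(i) yields
$$\operatorname{Var}F(\theta,P_z)\le18B^2\rho_0^2\,\mathbb E\|o^+\|_b^2.\tag{10}$$

Let $\Gamma=(I-\gamma e^{2\xi}(1+\rho_0)P\Pi)^{-1}$ and $G=2\rho_0\gamma e^{2\xi}\Pi\Gamma$. Then (9) becomes
$$o^+=e^{2\xi}\eta\Pi\Gamma+o^+WG.\tag{11}$$
The matrix $G$ is deterministic and nonnegative, and its row sums are at most $4\rho_0H\le1/3$.

**Mean of $o^+$.** Let $W^{[x]}$ be $W$ with row $x$ set to zero, and let $o^{[x]}$ solve (11) with this matrix. Then
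$$o^+-o^{[x]}=o^+(x)\,W(\cdot|x)\,G\,(I-W^{[x]}G)^{-1}.$$
This vector is nonnegative and has $\ell_1$ norm at most $o^+(x)/2$. Hence $o^{[x]}(x)\le o^+(x)\le2o^{[x]}(x)$. Since $o^{[x]}$ is independent of row $x$,
$$\mathbb E[o^+(x)W(\cdot|x)]\le2\,\mathbb E[o^+(x)]\,P(\cdot|x).$$
Taking expectations in (9) and using (5), we get $\mathbb Eo^+\le2\eta\Pi+\gamma_+(\mathbb Eo^+)P\Pi$. Iterating gives $\mathbb Eo^+\le4H\mu$.

**Fluctuation of $o^+$.** Resample a point mass of weight $a$ in row $x$ of $W$, and call the result $W'$. By (11), $o^+$ changes by $o^+(W'-W)G(I-W'G)^{-1}$. This vector has $\ell_1$ norm, and hence $\ell_2$ norm, at most $a\,o^+(x)$. The squared weights in row $x$ sum to at most $1/b(x)$, so Lemma 3(i) gives
$$\mathbb E\|o^+-\mathbb Eo^+\|_2^2\le\tfrac12\,\mathbb E\|o^+\|_b^2.$$
Since $\|\cdot\|_b\le\|\cdot\|_2$, we obtain $\mathbb E\|o^+\|_b^2\le16H^2\|\mu\|_b^2+\frac12\mathbb E\|o^+\|_b^2$. Together with (10), this proves (8).

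### E.3 The variance for the actual weights

Let $P'_z$ be the analogue of $P_z$ built from the $X_j'$. Put $\omega_j=\overline{w_j}/w_j$, with $\omega_j=1$ if $w_j=0$, and write $\omega z=(\omega_jz_j)_j$. The map $z\mapsto\omega z$ preserves $\mathcal W$ and the $\ell_1$ norm. Define the holomorphic function
$$\Psi(z)=\tfrac12\,\mathbb E\Big[\big(F(\theta,P_z)-F(\theta,P'_z)\big)\big(F(\overline\theta,P_{\omega z})-F(\overline\theta,P'_{\omega z})\big)\Big].$$
The iteration defining $F$ commutes with complex conjugation, so $\Psi(w)=\operatorname{Var}F(\theta,\widehat P)$.

At $z_j=0$, the derivative of the integrand in $z_j$ is linear in $(X_j-P,\,X'_j-P)$, with coefficients independent of this pair. Hence (7) applies. We have $g(0)=g'(0)=0$ and $|\Psi|\le18B^2$. On $E_0$, (8) and the Cauchy–Schwarz inequality give $|\Psi|\le M_0$.

Use the bound on $E_0$ for the Taylor coefficients and the global bound for the remainder:
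$$\operatorname{Var}F(\theta,\widehat P)\le M_0\sum_{k=2}^K(q\sqrt k)^k+18B^24^{-(K+1)}\le4q^2M_0+5B^24^{-K}.$$
The last step uses $(q\sqrt k)^k\le q^2k\,4^{2-k}$. Finally, $b(x)\ge N(x)/(4J)$ gives $\|\mu\|_b^2\le4J\chi$, so $q^2M_0\le CB^2H^2\chi$. The same argument applies to $\widetilde w$. This proves (b). ∎

## F Proof of Theorem 2

**Pooling.** The $n$ pairs selected in Step 1 are i.i.d. with law $\mu$. Given these pairs, their successors are independent draws from the corresponding rows of $P$. The assumption on $N$ ensures that $J\ge2\cdot10^6K/\rho^2$ and $J\ge\Lambda/\lambda^2$. So Theorem 1 applies conditionally on the selected pairs.

After pooling, $N(x)\ge1+Y_x$ with $Y_x\sim\mathrm{Bin}(n,\mu(x))$. Since $\mathbb E[1/(1+Y_x)]\le1/(n\mu(x))$, we have $\mathbb E\chi\le1/n$. Also $4^{-K}\le1/n$.

**Errors at $\theta^*$.** Put $f=F(\cdot,P)$, $f_1=F(\cdot,\widetilde P)$ and $f_2=\operatorname{Re}F(\cdot,\widehat P)$. By (4), $\mathbb E\widehat\phi=\nabla f(\theta^*)$, and $\mathbb E\|\widehat\phi-\mathbb E\widehat\phi\|_2^2\le H^2/n$.

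For $P'\in\{\widetilde P,\widehat P\}$, split $F(\cdot,P')-f$ into its conditional mean and the remaining fluctuation. Apply Cauchy's formula to each part, on circles and two-dimensional tori of radius $\tau/2$ centered at $\theta^*$. The bias and standard deviation bounds of Theorem 1 pass to each first and second partial derivative, with a factor of at most $8/\tau^2$.

Chebyshev's inequality and a union bound now show that, with probability at least $1-\delta$,
$$\|\nabla f_i(\theta^*)-\widehat\phi\|_2\le\epsilon_i,\qquad\|\nabla^2f_i(\theta^*)-\nabla^2f(\theta^*)\|_{\rm op}\le\epsilon_i\qquad(i=1,2).$$
Here $\epsilon_2=\Lambda'/\sqrt{n\delta}$ and $\epsilon_1=\epsilon_2+\Lambda'/J$, with $\Lambda'$ polynomial in $d,R,H$. This step needs no independence between $\widehat\phi$ and the models.

Put $\zeta=\lambda/(4L)$, and note that $\lambda\le L$. If $\Lambda$ is a sufficiently large polynomial, then $\epsilon_i\le\lambda\zeta/8\le\lambda/4$. The third derivative bound gives
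$$\tfrac\lambda2I\preceq\nabla^2f_i(\theta)\preceq LI\qquad\text{for }\theta\in\Theta\text{ with }\|\theta-\theta^*\|_2\le\zeta.\tag{12}$$

**First phase.** Let $\ell(\theta)=f_1(\theta)-\theta^\top\widehat\phi$. For $\theta\in\Theta$ with $\|\theta-\theta^*\|_2=\zeta$, (12) gives
$$\ell(\theta)-\ell(\theta^*)\ge\lambda\zeta^2/4-\epsilon_1\zeta\ge\lambda\zeta^2/8.$$
By convexity, the same lower bound holds at greater distances. Lemma 3(ii) and the choice of $T$ give $\ell(\theta_T)-\ell(\theta^*)\le2LR^2/T<\lambda\zeta^2/8$. Hence $\|\theta_T-\theta^*\|_2<\zeta$.

**Second phase.** Projection is nonexpansive and fixes $\theta^*$. If $k\ge T$ and $\|\theta_k-\theta^*\|_2\le\zeta$, then (12) gives
$$\|\theta_{k+1}-\theta^*\|_2\le\Big(1-\frac\lambda{2L}\Big)\|\theta_k-\theta^*\|_2+\frac{\epsilon_2}L\le\zeta.$$
By induction, $\|\widehat\theta-\theta^*\|_2\le\zeta e^{-\lambda T/(2L)}+2\epsilon_2/\lambda$. The first term is at most $n^{-1/2}\le L/(\lambda\sqrt n)$, and the theorem follows. ∎

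## G Proof of Theorem 3

Let $\sigma(y)=1/(1+e^{-y})$ and $\kappa=2\gamma RH$, so that $\kappa\ge RH\ge6$. Both lower bounds use $M$ copies of the following component, with actions $0$ and $1$.

Component $j$ has a decision state $t_j$ and three absorbing states, with rewards $R$, $-R$ and $0$ under both actions. At $t_j$, action $0$ leads to the state with reward $0$. Action $1$ leads to the state with reward $R$ with probability $\frac12+y_j/\kappa$, and otherwise to the state with reward $-R$. Here $y_j\in[-1,1]$. The discounted continuation value of action $1$ exceeds that of action $0$ by exactly $y_j$.

For this proof, let $\eta$ be uniform on the $t_j$, and set $r_\theta(t_j,1)=\theta-y_j$ and $r_\theta(t_j,0)=0$. Take $\theta^*=\pm1$ and $y_j=\pm\Delta$, where $\Delta=\min\{1,\kappa/(4\sqrt N)\}$. The expert takes action $1$ with probability $\sigma(\theta^*)$. The Hessian of $F$ is $\sigma'(1)>1/10$. Also $\mu\le1/M$, so $\chi\le1/(MN)$.

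The support condition forces the method to keep all deterministic transitions, and to keep action $1$ within its component. In its MDP, the difference of Q-values at $t_j$ is therefore $\theta+W_j$, where $W_j=Y_j-y_j$ and $Y_j$ is determined by the first-stage output. Both the likelihood and its surrogate have derivative
$$\sigma(\theta^*)-\frac1M\sum_j\sigma(\theta+W_j).$$
Let $\widehat\theta_\pm$ be the maximizers for $\theta^*=\pm1$, computed from the same first-stage output. Then
$$\Big|\sigma(\pm1)-\frac1M\sum_j\sigma(\pm1+W_j)\Big|\le|\widehat\theta_\pm\mp1|.$$
For an interior maximizer this holds because $\sigma$ is $1$-Lipschitz. For a boundary maximizer the right side is at least $1$. Combining the two inequalities gives
$$|\widehat\theta_+-1|+|\widehat\theta_-+1|\ge\frac1M\sum_j\psi(W_j),\tag{13}$$
where
$$\psi(y)=\sigma(1)-\sigma(-1)-\sigma(y+1)+\sigma(y-1)=\frac{\sinh1}{1+\cosh1}-\frac{\sinh1}{\cosh y+\cosh1}\ge c\min\{1,y^2\}.$$

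Draw the signs of the $y_j$ independently and uniformly. Only the $N$ samples at $(t_j,1)$ depend on $y_j$. Their two possible laws have KL divergence at most $16N\Delta^2/\kappa^2\le1$, and hence total variation distance at most $1/\sqrt2$. The sign of $Y_j$ thus differs from that of $y_j$ with probability at least $1/7$, and in that case $|W_j|\ge\Delta$. The expectation of (13) is at least $c\Delta^2$, so some choice of the signs and of $\theta^*$ gives the claim. ∎

## H Proof of Theorem 4

**The instances.** Take $M=100n^2$ of the components from Appendix G, now with zero reward at each $t_j$. Add states $s_1,\dots,s_M$, and let $\eta$ be uniform on them. At $s_i$, action $0$ has reward $0$ and leads to the zero-reward absorbing state of component $i$. Action $1$ has reward $\theta$ and leads to a uniformly random $t_j$. There are $10M$ state-action pairs.

At $t_j$, the value is $v(y_j)$, with $v$ as in Lemma 5, and the expert takes action $1$ with probability $\sigma(y_j)$. At each $s_i$, the expert takes action $1$ with probability
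$$\sigma\Big(\theta^*+\frac\gamma M\sum_jv(y_j)\Big).\tag{14}$$
We will have $|\theta^*|\le1$. Since $|v|\le1$ on $[-1,1]$, the Hessian of $F$ is at least $\sigma'(2)>1/10$.

**Two priors.** The *record* of a component consists of its $N$ samples at $(t_j,1)$ and the absorbing state reached in one expert visit to $t_j$. This state also determines the expert's action. Let $p_y$ be the probability vector of the record when $y_j=y$.

After multiplication by $1+e^y$, the probabilities of the three absorbing states become $1$ and $e^y(\frac12\pm y/\kappa)$. So $A(y)=(1+e^y)p_y$ is an entire function. For complex $y$,
$$|\tfrac12+y/\kappa|+|\tfrac12-y/\kappa|\le(1+4|y|^2/\kappa^2)^{1/2}.$$
On the circle $|y|=a\ge2$ we therefore have $\|A(y)\|_1\le2\exp(2a+2Na^2/\kappa^2)$. Let $h$ be the measure of Lemma 5. It annihilates the Taylor terms of $A$ up to degree $k$, so Cauchy's estimate gives
$$\Big\|\int A\,\mathrm dh\Big\|_1\le2\exp(2a+2Na^2/\kappa^2)\,a^{-k}=:\epsilon.$$

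Summing the coordinates shows that $m_0=\int(1+e^y)\,\mathrm dh$ satisfies $|m_0|\le\epsilon$. The signed measure $\frac14\big((1+e^y)h-m_0\delta_0\big)$ has total mass zero and norm less than $2$. It thus equals $\nu_+-\nu_-$ for two probability measures on $[-1,1]$. Since $v(0)=0$,
$$\int v\,\mathrm d(\nu_+-\nu_-)\ge\frac{C_1^{-k}}4,\qquad \mathrm{TV}\Big(\int p_y\,\mathrm d\nu_+,\int p_y\,\mathrm d\nu_-\Big)\le\frac\epsilon4.\tag{15}$$

Choose $k=\lfloor\alpha\log n/\log C_1\rfloor$, $a=C_1^{8/\alpha}$ and $c_\alpha=1/(2a^2)$. For $n\ge n_\alpha$ we have $a^{-k}\le n^{-4}$, and so $\epsilon\le2e^{2a}n^{-3}\le1/M$.

Under hypothesis $\pm$, draw the $y_j$ independently from $\nu_\pm$, and set $\theta^*=\theta_\pm:=-\gamma\int v\,\mathrm d\nu_\pm$. By (15), $|\theta_+-\theta_-|\ge n^{-\alpha}/8$.

**Indistinguishability.** Define idealized data from the $M$ records as follows. The samples at $(t_j,1)$ are read from record $j$, and all other transition samples are drawn from their known laws. Each demonstration starts at a uniform $s_i$ and takes action $1$ with probability $1/2$. If it does, it moves to a uniform $t_j$ and follows record $j$. Actions in absorbing states are uniform.

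This construction is the same under both hypotheses. By (15), the two laws of the idealized data are at total variation distance at most $M\epsilon/4\le1/4$.

Under either hypothesis, the real and idealized data can be coupled to agree unless two demonstrations select the same $t_j$ or some first action differs. The first event has probability at most $n^2/(2M)=1/200$. The argument of $\sigma$ in (14) has mean zero and variance at most $1/M$, so the second has probability at most $n/(4\sqrt M)=1/40$.

The two laws of the real data are therefore at distance less than $1/2$. Under one of the hypotheses, any estimator errs by at least $|\theta_+-\theta_-|/2$ with probability at least $1/4$. The same then holds for some fixed choice of $y_1,\dots,y_M$. ∎
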